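\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}

\begin{document}
\begin{frontmatter}

\title{Bounded-memory moving horizon estimation without persistent excitation for analytically parameterized systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study state and parameter estimation for nonlinear discrete-time systems with additive disturbances on compact sets, without assuming excitation. For continuously differentiable models that are analytic in the parameter, we prove the following: if any state estimator converges robustly and exponentially, even one with unbounded memory, then so does a moving horizon estimator of fixed size, on every compact subset of the interior of the state set. The scheme retains a bounded number of past data windows and has no bias. The result follows from a comparison with full information estimation for detectable systems, which also gives parameter convergence when information accumulates over known epochs of arbitrary length. The number of windows is not explicit in general; for separable parameterizations we give an explicit design. Analyticity cannot be replaced by smoothness: we construct a $C^\infty$ system for which full information estimation converges robustly and exponentially, while no estimator with a continuous finite-dimensional memory does.
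\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The state of a nonlinear system often has to be estimated with a model whose parameters are unknown, and from data that were not designed to identify them. It is then natural to ask for an estimator that works whenever the data determine the state, and whose complexity does not grow with time. We investigate when such an estimator exists.

For a known model, the answer is provided by moving horizon estimation (MHE). Incremental input/output-to-state stability ($\delta$-IOSS) is necessary for robust state estimation, and its exponential version is sufficient for MHE with a fixed horizon, cf.~\citep{Allan2021,Knuefer2023,Schiller2023c}. \cite{Schiller2023a} extended this theory to unknown parameters by means of a joint $\delta$-IOSS Lyapunov function. Their guarantee requires persistence of excitation (PE) of the pair formed by the true and the estimated trajectory. In \citep{Schiller2023b}, excitation is monitored online; the error is then always bounded, and the bound contracts whenever a single horizon is sufficiently exciting.

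The weakest possible hypothesis was adopted by \cite{Muntwiler2023a}, who assume only that some exponentially stable state estimator exists. Full information estimation (FIE) is then exponentially stable, see also \citep{Muntwiler2023b}. Their scheme with finite horizon $N$, however, is only practically stable: its error bound contains a bias that is exponentially small in $N$ and proportional to the error of the parameter prior. This leaves open whether the bias is the price of bounded memory.

Past data are also exploited by concurrent learning \citep{Chowdhary2010}, including versions that store estimated states \citep{Ogri2023,Taghavifar2026}. These methods use a linear parameterization and a rank condition on the stored data. Adaptive observers for nonlinear parameterizations rely on structural and excitation conditions, cf., e.g., \citep{Tyukin2013}. MHE with several windows was proposed by \cite{AlMatouq2015} to handle constraints in linear systems with a known model.

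\textit{Contribution} \ \
We consider systems with additive disturbances on compact sets and show that the answer depends on the regularity of the model in the parameter. For continuously differentiable models that are analytic in the parameter, the bias can be removed. A scheme that retains a bounded number of windows converges robustly and exponentially whenever any state estimator does (Theorem~\ref{thm:main}). The state set is shrunk and the rate is reduced, both by an arbitrarily small amount. The underlying result compares the scheme with FIE for detectable systems and general forgetting profiles (Theorem~\ref{thm:compare}). It also yields parameter convergence when no window of bounded length is exciting, provided that known epochs are (Corollary~\ref{cor:epochs}). For separable parameterizations, which include the special class in \citep{Schiller2023a}, a matrix recursion replaces the windows and the design is explicit (Theorem~\ref{thm:explicit}). For $C^\infty$ models, in contrast, the bias can be unavoidable for all estimators with a continuous finite-dimensional memory (Theorem~\ref{thm:smooth}). As is usual in MHE theory, all optimization problems are assumed to be solved globally.

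Our window selection is related to streaming coresets for linear functions \citep{Chan2006}. The additional difficulty is that the state is hidden. Stored windows are contaminated by earlier estimation errors, which a long horizon attenuates only if the loss due to the selection does not grow with the horizon. We obtain such a bound from a uniform version of the Noetherian property of analytic functions, using a normalization due to \cite{Denef1988}, compare also \citep{Cluckers2011}.

\textit{Notation} \ \
We write $\mathbb{I}_{\geq a}$ and $\mathbb{I}_{[a,b]}$ for the integers in $[a,\infty)$ and $[a,b]$. The maximum norm is denoted by $\|\cdot\|$, and the Euclidean norm by $|\cdot|$. Time indices are nonnegative, and a maximum over an empty set is zero. Analytic means real analytic.

\section{Problem setup}

We consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=f(x_t,u_t,\theta)+w_t,\\
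y_t&=h(x_t,x_{t+1},u_t,\theta)+v_t,
\end{align}
\end{subequations}
with state $x_t\in\mathbb{X}\subset\mathbb{R}^n$, unknown constant parameter $\theta\in\Theta\subset\mathbb{R}^o$, disturbance $d_t=(w_t,v_t)$, and data $z_t=(u_t,y_t)\in\mathbb{Z}$. The two state arguments of $h$ allow us to treat the prediction and the filtering form together. The sets $\mathbb{X},\Theta,\mathbb{Z}$ are compact, and no further constraint is imposed on $d_t$. Define the residual
\begin{equation}
r(x,x',z,\vartheta)=\big(x'-f(x,u,\vartheta),\ y-h(x,x',u,\vartheta)\big).
\end{equation}
Given the data, we abbreviate $r_j(\xi,\vartheta)=r(\xi_j,\xi_{j+1},z_j,\vartheta)$. Every pair $(\xi,\vartheta)\in\mathbb{X}^{t+1}\times\Theta$ is a trajectory of~\eqref{eq:sys} that generates these data, under the disturbances $r_j(\xi,\vartheta)$.

An \emph{estimator} is any sequence of maps that assign a point $\check x_t$ to a prior $(\bar x_0,\bar\theta_0)\in\mathbb{X}\times\Theta$ and the data $z_0,\dots,z_{t-1}$. Let $\bar e=(x_0-\bar x_0,\theta-\bar\theta_0)$. We call the estimator \emph{robustly exponentially convergent} on $\mathbb{X}$, with gain $\kappa\geq1$ and rate $\rho\in(0,1)$, if
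\begin{equation}\label{eq:RGES}
\|x_t-\check x_t\|\leq\kappa\max\Big\{\rho^t\|\bar e\|,\ \max_{j<t}\rho^{t-j}\|d_j\|\Big\}
\end{equation}
for all $t$, all priors, and all trajectories in $\mathbb{X}$ of length $t$. This property does not require the parameter to be identifiable.

\begin{assum}[Analytic parameterization]\label{ass:an}
It holds that
\[
r(x,x',z,\vartheta)=F(a(x,x',z),\vartheta),
\]
where $a$ is continuously differentiable on a neighborhood of $\mathbb{X}^2\times\mathbb{Z}$, and $F$ is analytic on a neighborhood of $\mathbb{A}\times\Theta$ with $\mathbb{A}=a(\mathbb{X}^2\times\mathbb{Z})$.
\end{assum}

This covers all analytic models, as well as models of the form $f_0(x,u)+G(x,u)\theta$ with continuously differentiable $f_0,G$ and linear output. We denote by $\ell\geq1$ a Lipschitz constant of $r$ on $\mathbb{X}^2\times\mathbb{Z}\times\Theta$.

\begin{assum}[Detectability for known parameter]\label{ass:det}
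There are $c\geq1$ and $\rho\in(0,1)$ such that
\begin{align}
\|\xi_k-\tilde\xi_k\|\leq c\max\Big\{&\rho^k\|\xi_0-\tilde\xi_0\|,\ \max_{j<k}\rho^{k-j}\|r_j(\xi,\vartheta)\|,\nonumber\\
&\max_{j<k}\rho^{k-j}\|r_j(\tilde\xi,\vartheta)\|\Big\}\label{eq:det}
\end{align}
for all $k$, all data in $\mathbb{Z}^k$, all $\xi,\tilde\xi\in\mathbb{X}^{k+1}$, and all $\vartheta\in\Theta$.
\end{assum}

Assumption~\ref{ass:det} follows from exponential $\delta$-IOSS for each fixed parameter, with uniform constants. We will see that it is necessary for~\eqref{eq:RGES}.

To describe forgetting, we fix $\lambda\in(\rho,1)$ and use weights with
\begin{equation}\label{eq:mu}
\mu_0=1,\qquad \mu_t\leq\mu_{t+1}\leq\mu_t/\lambda ,
\end{equation}
where $\mu_t$ is known at time $t$. Exponential forgetting corresponds to $\mu_t=\lambda^{-t}$, and no forgetting to $\mu_t=1$. Let $p:\mathbb{X}\times\Theta\to\mathbb{R}_{\geq0}$ be a continuous prior penalty, the standard choice being
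\begin{equation}\label{eq:p}
p(x,\vartheta)=\|(x-\bar x_0,\vartheta-\bar\theta_0)\|.
\end{equation}
The full information cost is
\begin{equation}\label{eq:V}
V_t(\xi,\vartheta)=\max\Big\{p(\xi_0,\vartheta),\ \max_{j<t}\mu_j\|r_j(\xi,\vartheta)\|\Big\}.
\end{equation}
Its value along the true trajectory is the nondecreasing sequence
\[
D_t=\max\Big\{p(x_0,\theta),\ \max_{j<t}\mu_j\|d_j\|\Big\}.
\]
Finally, let $V^*_t(x,\vartheta)$ be the minimum of $V_t(\xi,\vartheta)$ over all $\xi\in\mathbb{X}^{t+1}$ with $\xi_t=x$. The FIE estimate minimizes $V_t^*$ and hence satisfies $V_t^*\leq D_t$. Our aim is to reproduce this inequality, up to a constant factor, with bounded memory.

\section{Moving horizon estimation with retained windows}\label{sec:mhe}

Throughout this section, the true state evolves in a known compact set $\mathbb{X}_0\subset\operatorname{int}\mathbb{X}$. The scheme produces estimates $\hat x_t\in\mathbb{X}_0$ and $\hat\theta_t\in\Theta$, and we write $e_{x,t}=x_t-\hat x_t$.

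Fix $N\in\mathbb{I}_{\geq1}$ and let $\eta=(\rho/\lambda)^N$. Window $k\in\mathbb{I}_{\geq0}$ covers the times $\mathbb{I}_{[kN,(k+2)N]}$, so consecutive windows overlap by half. Its \emph{record} consists of the data, the weights, and the estimates $\hat x_j$ on this interval. Its cost is
\begin{align}
g_k(\vartheta)=\min_{\xi\in\mathbb{X}^{2N+1}}\max\Big\{&\max_{kN\leq j<(k+2)N}\mu_j\|r_j(\xi,\vartheta)\|,\nonumber\\
&\eta\max_{kN\leq j\leq(k+2)N}\mu_j\|\xi_j-\hat x_j\|\Big\}.\label{eq:g}
\end{align}
For $k=0$, we include $p(\xi_0,\vartheta)$ in the outer maximum. The next result shows that a bounded number of windows represents all of them.

\begin{prop}[Window selection]\label{prop:select}
Let Assumption~\ref{ass:an} hold. There is a constant $C_0\geq1$, independent of $N$, with the following property. For every $N$, there are an integer $K_N$ and a recursive rule that generates sets $\mathcal S_0=\{0\}$ and $\mathcal S_k\subseteq\mathcal S_{k-1}\cup\{k\}$ with at most $K_N$ elements such that
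\begin{equation}\label{eq:select}
\max_{i\leq k}g_i(\vartheta)\leq C_0\max_{i\in\mathcal S_k}g_i(\vartheta)
\end{equation}
for all $k$ and $\vartheta\in\Theta$. The rule uses only the new record and a fixed number of ordered lists of retained records, each of bounded length. The constants $C_0,K_N$ and the rule do not depend on the data, the weights, or $p$.
\end{prop}

The proof is given in Appendix~\ref{app:select}. We can now define the scheme. For $t\leq2N$, we minimize $V_t$ subject to $\xi_t\in\mathbb{X}_0$. For $t>2N$, we set $k=\lceil t/N\rceil-2$ and $s=kN$, so that $N<t-s\leq2N$, and minimize
\begin{align}
J_t=\max\Big\{&\eta\mu_s\|\xi_s-\hat x_s\|,\ \max_{s\leq j<t}\mu_j\|r_j(\xi,\vartheta)\|,\nonumber\\
&\max_{i\in\mathcal S_{k-1}}g_i(\vartheta)\Big\}\label{eq:MHE}
\end{align}
over $\xi_s,\dots,\xi_{t-1}\in\mathbb{X}$, $\xi_t\in\mathbb{X}_0$, and $\vartheta\in\Theta$. In both cases, $(\hat x_t,\hat\theta_t)$ is the pair $(\xi_t,\vartheta)$ of a minimizer, which exists by compactness. The windows in $\mathcal S_{k-1}$ end before time $t$, so the scheme is causal. Including the inner minimizations, \eqref{eq:MHE} has at most $(K_N+1)(2N+1)n+o$ decision variables.

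\begin{thm}[Comparison with FIE]\label{thm:compare}
Let Assumptions~\ref{ass:an} and~\ref{ass:det} hold, and let $C=(1+2c\ell)C_0$. For every $N$, all weights~\eqref{eq:mu}, every trajectory in $\mathbb{X}_0$, and all $t$,
\begin{equation}\label{eq:compare}
V_t^*(\hat x_t,\hat\theta_t)\leq C\max\Big\{D_t,\ \eta\max_{j<t}\mu_j\|e_{x,j}\|\Big\}.
\end{equation}
\end{thm}

\begin{pf}
For $t\leq2N$, the left-hand side is at most $D_t$. Let $t>2N$ and denote the optimal value of~\eqref{eq:MHE} by $J_t^*$. Inserting the true trajectory into~\eqref{eq:g} and~\eqref{eq:MHE} gives
\begin{equation}\label{eq:Jup}
J_t^*\leq\max\Big\{D_t,\ \eta\max_{j<t}\mu_j\|e_{x,j}\|\Big\}.
\end{equation}
It remains to construct a trajectory on $\mathbb{I}_{[0,t]}$ with parameter $\hat\theta_t$, endpoint $\hat x_t$, and cost at most $CJ_t^*$.

Let $B=C_0J_t^*$. By~\eqref{eq:select}, we have $g_i(\hat\theta_t)\leq B$ for all $i<k$, including the discarded windows. Let $\xi^i$ be a corresponding minimizer in~\eqref{eq:g}, and let $\xi^k$ be the optimal state sequence in~\eqref{eq:MHE}. We concatenate these sequences by starting with $\xi^0$ and switching from $\xi^i$ to $\xi^{i+1}$ at time $\tau=(i+2)N$, for each $i<k$.

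Both $\xi^i$ and $\xi^{i+1}$ are defined on $\mathbb{I}_{[\tau-N,\tau]}$. Their residuals at time $j$ are bounded by $B/\mu_j$, and at time $\tau-N$ both are within $B/(\eta\mu_{\tau-N})$ of $\hat x_{\tau-N}$. Since $\mu_\tau/\mu_j\leq\lambda^{j-\tau}$ for $j\leq\tau$, \eqref{eq:det} yields
\[
\mu_\tau\|\xi^i_\tau-\xi^{i+1}_\tau\|\leq c\max\big\{2(\rho/\lambda)^NB/\eta,\ B\big\}=2cB.
\]
The weighted residual of the concatenation at time $\tau-1$ is therefore at most $(1+2c\ell)B$. All other weighted residuals and the prior penalty are at most $B$. Together with~\eqref{eq:Jup}, this proves~\eqref{eq:compare}.
\end{pf}

Since $C$ does not depend on $N$, the second term in~\eqref{eq:compare} can be absorbed. For this, we need a property of the true trajectory and its data only.

\begin{defn}[Estimable trajectory]\label{def:est}
Given the weights and $p$, the true trajectory is \emph{$\kappa$-estimable} if
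\begin{equation}\label{eq:est}
\mu_t\|x_t-\xi_t\|\leq\kappa\max\{D_t,V_t(\xi,\vartheta)\}
\end{equation}
for all $t$ and all $(\xi,\vartheta)\in\mathbb{X}^{t+1}\times\Theta$.
\end{defn}

This property is necessary for robust state estimation. Indeed, suppose that some estimator achieves $\mu_t\|x_t-\check x_t\|\leq\kappa D_t$ for every trajectory that generates the given data. It returns the same point for $(x,\theta)$ and $(\xi,\vartheta)$, so the triangle inequality gives~\eqref{eq:est} with constant $2\kappa$.

\begin{cor}\label{cor:est}
Let Assumptions~\ref{ass:an} and~\ref{ass:det} hold and let $\kappa C\eta\leq1$. Along every $\kappa$-estimable trajectory in $\mathbb{X}_0$, it holds for all $t$ that
\begin{equation}\label{eq:cor}
V_t^*(\hat x_t,\hat\theta_t)\leq CD_t,\qquad \mu_t\|e_{x,t}\|\leq\kappa CD_t .
\end{equation}
\end{cor}

\begin{pf}
If~\eqref{eq:cor} holds at all times before $t$, then
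\[
\eta\max_{j<t}\mu_j\|e_{x,j}\|\leq\eta\kappa CD_t\leq D_t.
\]
Hence~\eqref{eq:compare} gives the first inequality at time $t$, and~\eqref{eq:est} gives the second. The claim follows by induction.
\end{pf}

We arrive at our main result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:an} hold, and suppose that some estimator is robustly exponentially convergent on $\mathbb{X}$ with gain $\kappa$ and rate $\rho$. Then Assumption~\ref{ass:det} holds with $c=2\kappa$. Moreover, let $\lambda\in(\rho,1)$, $\mu_t=\lambda^{-t}$, and $p$ as in~\eqref{eq:p}, and choose $N$ such that $2\kappa C(\rho/\lambda)^N\leq1$. Then the scheme~\eqref{eq:MHE} satisfies
\[
\|e_{x,t}\|\leq2\kappa C\max\Big\{\lambda^t\|\bar e\|,\ \max_{j<t}\lambda^{t-j}\|d_j\|\Big\}
\]
for all $t$, all priors, and all trajectories in $\mathbb{X}_0$.
\end{thm}

\begin{pf}
Given $\xi,\tilde\xi,\vartheta$ as in Assumption~\ref{ass:det}, apply~\eqref{eq:RGES} with the prior $(\xi_0,\vartheta)$ to both trajectories. The triangle inequality yields~\eqref{eq:det} with $c=2\kappa$. Since $\rho<\lambda$, the right-hand side of~\eqref{eq:RGES} is at most $\kappa D_t/\mu_t$, so every trajectory is $2\kappa$-estimable. Corollary~\ref{cor:est} concludes the proof.
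\end{pf}

In particular, suppose that Assumption~\ref{ass:an} holds on all compact subsets of an open state domain. Then robustly exponentially convergent estimators exist on all these subsets if and only if estimators of fixed size do.

\begin{rem}[Parameter estimates]\label{rem:param}
The first inequality in~\eqref{eq:cor} transfers further guarantees to the scheme. Let $\psi(x_t,\theta)$ be any quantity, e.g., a component of $\theta$. Suppose that some estimator recovers it with error at most $\gamma_t(D_t)$ along all trajectories with the given data, where $\gamma_t$ is nondecreasing. Applying this bound to the true trajectory and to the one attaining $V_t^*(\hat x_t,\hat\theta_t)$ shows that
\[
\|\psi(x_t,\theta)-\psi(\hat x_t,\hat\theta_t)\|\leq2\gamma_t(CD_t).
\]
The scheme does not need to know $\psi$.
\end{rem}

\begin{rem}[Finite precision]\label{rem:bits}
The scheme does not hide information in the digits of real numbers. In the setting of Theorem~\ref{thm:main}, let $z_j$ and the stored copy of $\hat x_j$ be rounded to accuracy $\lambda^j$ within $\mathbb{Z}$ and $\mathbb{X}_0$. This increases $D_t$ by at most $\ell$, and the terms $\mu_j\|e_{x,j}\|$ in~\eqref{eq:Jup} by at most one. If $(2\kappa C+1)\eta\leq1$, the same induction gives $\|e_{x,t}\|\leq2\kappa C\lambda^t(D_t+\ell+1)$. For a fixed prior, the memory at time $t$ then consists of $O(t)$ bits.
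\end{rem}

Other weights lead to guarantees under weak excitation. In part~(a) below, the epochs may be arbitrarily long, and different parameter directions may be excited at distant times within an epoch.

\begin{cor}\label{cor:epochs}
Let Assumptions~\ref{ass:an} and~\ref{ass:det} hold, and consider a trajectory in $\mathbb{X}_0$.

(a) Let $0=t_0<t_1<\dots$ be times that are known when they occur, and suppose that
\begin{align}
\|\theta-\vartheta\|\leq{}&\alpha\max_{t_i\leq j<t_{i+1}}\max\{\|d_j\|,\|r_j(\xi,\vartheta)\|\}\nonumber\\
&+\|x_{t_i}-\xi_{t_i}\|/(2c\ell)\label{eq:epoch}
\end{align}
for some $\alpha\geq0$, all $i$, all $\vartheta\in\Theta$, and all sequences $\xi$ in $\mathbb{X}$. Use~\eqref{eq:p} and $\mu_t=\lambda^{-i}$ for $t_i\leq t<t_{i+1}$. Then there are $N_0,C'$, independent of the epochs and the trajectory for given $\alpha$, such that $N\geq N_0$ implies
\[
\|(e_{x,t},\theta-\hat\theta_t)\|\leq C'D_t/\mu_t\quad\text{for all }t.
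\]

(b) Let $\varepsilon\in(0,1]$, let $\mu_t=1$, and let $p$ be $\varepsilon$ times~\eqref{eq:p}. If $2c(1+\ell)C\eta\leq\varepsilon$, then, without any excitation condition,
\[
V_t^*(\hat x_t,\hat\theta_t)\leq C\max\Big\{\varepsilon\|\bar e\|,\ \max_{j<t}\|d_j\|\Big\}\quad\text{for all }t.
\]
\end{cor}

\begin{pf}
Put $\varepsilon=1$ in case~(a). Fix $t$ and $(\xi,\vartheta)$, and let $V=\max\{D_t,V_t(\xi,\vartheta)\}$. The prior penalty bounds $\|x_0-\xi_0\|$ and $\|\theta-\vartheta\|$ by $2V/\varepsilon$. Moreover, $\|r_j(\xi,\theta)\|\leq V/\mu_j+\ell\|\theta-\vartheta\|$ for $j<t$. Applying~\eqref{eq:det} with the parameter $\theta$ gives
\begin{equation}\label{eq:aux}
\|x_s-\xi_s\|\leq c\big(2V/(\varepsilon\mu_s)+\ell\|\theta-\vartheta\|\big),\quad s\leq t.
\end{equation}
In case~(b), the trajectory is thus $2c(1+\ell)/\varepsilon$-estimable, and Corollary~\ref{cor:est} applies.

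In case~(a), let $t\geq t_1$ and let $s$ be the start of the last completed epoch. Inserting~\eqref{eq:aux} into~\eqref{eq:epoch} gives $\|\theta-\vartheta\|\leq2(\alpha+1)V/\mu_s$. Hence
\[
\mu_t\|\theta-\vartheta\|\leq\alpha'V,\qquad\alpha'=2(\alpha+1)/\lambda,
\]
which also holds for $t<t_1$ by the prior bound. By~\eqref{eq:aux}, the trajectory is $c(2+\ell\alpha')$-estimable. Corollary~\ref{cor:est} bounds the state error. The last display, applied to the trajectory attaining $V_t^*(\hat x_t,\hat\theta_t)$, bounds the parameter error.
\end{pf}

\section{An explicit design for separable parameterizations}\label{sec:explicit}

The constants in Proposition~\ref{prop:select} come from compactness arguments and may be very large. We now give an explicit scheme for exponential forgetting in the special case
\begin{equation}\label{eq:sep}
r(x,x',z,\vartheta)=\Psi(x,x',z)\,b(\vartheta),
\end{equation}
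where the matrix $\Psi$ and the vector $b$ are continuous. This includes all continuous models that are affine or polynomial in the parameter. In this section, $\mathbb{X}$ and $\Theta$ only need to be closed, no set $\mathbb{X}_0$ is required, and all norms are Euclidean. We assume that $r$ is Lipschitz in $(x,x')\in\mathbb{X}^2$ with a constant $\ell\geq1$ that is uniform in $z$ and $\vartheta$.

Let $\hat x_0=\bar x_0$, $\hat\Psi_j=\Psi(\hat x_j,\hat x_{j+1},z_j)$, and
\[
S_0=0,\qquad S_{j+1}=\rho^2\big(S_j+\hat\Psi_j^\top\hat\Psi_j\big),
\]
which is the recursion of least squares with exponential forgetting. At time $t$, with $s=\max\{0,t-N\}$ and $N\geq1$, we minimize
\begin{align}
J_t={}&\rho^{2(t-s)}\big(\ell^2|\xi_s-\hat x_s|^2+b(\vartheta)^\top S_s\,b(\vartheta)\big)\nonumber\\
&+\rho^{2t}|\vartheta-\bar\theta_0|^2+\sum_{j=s}^{t-1}\rho^{2(t-j)}|r_j(\xi,\vartheta)|^2\label{eq:MHE2}
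\end{align}
over $\xi_s,\dots,\xi_t\in\mathbb{X}$ and $\vartheta\in\Theta$. The cost is continuous and coercive, so a minimizer exists, and its pair $(\xi_t,\vartheta)$ is the estimate. In contrast to standard MHE, the prior weighting does not involve an earlier parameter estimate.

\begin{thm}\label{thm:explicit}
In the setting of this section, suppose that some estimator satisfies~\eqref{eq:RGES} on $\mathbb{X}$ with gain $\kappa$ and rate $\rho$. Let $\lambda\in(\rho,1)$, $q=\rho^2/\lambda^2$, and $40\kappa^2\ell^2q^N\leq1-q$. Then the scheme~\eqref{eq:MHE2} satisfies~\eqref{eq:RGES} on $\mathbb{X}$ with gain $8\kappa\ell/\sqrt{1-q}$ and rate $\lambda$.
\end{thm}

\begin{pf}
For a trajectory $(\xi,\vartheta)$ on $\mathbb{I}_{[0,t]}$, define
\[
Q(\xi,\vartheta)=\rho^{2t}|(\xi_0-\bar x_0,\vartheta-\bar\theta_0)|^2+\sum_{j<t}\rho^{2(t-j)}|r_j(\xi,\vartheta)|^2.
\]
Let $Q_0$ be its value along the true trajectory. Let $\xi$ consist of $\hat x_0,\dots,\hat x_{s-1}$, followed by the optimal states in~\eqref{eq:MHE2}. For $j<s-1$, we have $r_j(\xi,\hat\theta_t)=\hat\Psi_jb(\hat\theta_t)$. For $j=s-1$, the two sides differ by at most $\ell|\xi_s-\hat x_s|$. Since
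\[
\rho^{2(t-s)}S_s=\sum_{j<s}\rho^{2(t-j)}\hat\Psi_j^\top\hat\Psi_j,
\]
it follows that $Q(\xi,\hat\theta_t)\leq2J_t^*$; for $s=0$, this is immediate from $\ell\geq1$. Applying~\eqref{eq:RGES} to both trajectories gives
\[
|e_{x,t}|^2\leq2\kappa^2(Q_0+2J_t^*).
\]
Next, we insert the true trajectory into~\eqref{eq:MHE2} and use
\[
|\hat\Psi_jb(\theta)|^2\leq2|d_j|^2+2\ell^2\big(|e_{x,j}|^2+|e_{x,j+1}|^2\big).
\]
This yields $J_t^*\leq2Q_0+5\ell^2\sum_{j=0}^s\rho^{2(t-j)}|e_{x,j}|^2$, where the summand for $j=0$ is at most $Q_0$. Therefore,
\[
|e_{x,t}|^2\leq30\kappa^2\ell^2Q_0+20\kappa^2\ell^2\sum_{j=1}^{t-N}\rho^{2(t-j)}|e_{x,j}|^2 .
\]
With $D_t=\max\{|\bar e|,\max_{j<t}\lambda^{-j}|d_j|\}$, we have $Q_0\leq\lambda^{2t}D_t^2/(1-q)$. Since $20\kappa^2\ell^2q^N/(1-q)\leq1/2$, induction gives $|e_{x,t}|^2\leq60\kappa^2\ell^2\lambda^{2t}D_t^2/(1-q)$, which implies the claim.
\end{pf}

\section{Smooth parameterizations can require unbounded memory}\label{sec:smooth}

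We now show that Theorem~\ref{thm:main} fails for smooth models, and that the failure is not specific to MHE. For a fixed prior, consider estimators of the form
\begin{equation}\label{eq:mem}
m_{t+1}=\phi_t(m_t,z_t),\qquad\check x_t=\psi_t(m_t),
\end{equation}
with $m_0$ fixed and $\psi_t$ arbitrary. Some restriction on the memory $m_t$ is needed, since one real number can encode all data. We use two alternatives:
\begin{itemize}
\item[(M1)] $m_t\in\mathbb{R}^k$ for a fixed $k$, and all $\phi_t$ are continuous;
\item[(M2)] $m_t$ takes at most $e^{\beta(t+1)}$ values for a fixed $\beta$, and the maps $\phi_t$ are arbitrary.
\end{itemize}
By Remark~\ref{rem:bits}, memory of type (M2) suffices for exponential convergence in the setting of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:smooth}
There is a system~\eqref{eq:sys} with $f,h$ of class $C^\infty$ and $n=o=2$ that admits a robustly exponentially convergent estimator on $\mathbb{X}$, and a compact set $\mathbb{X}_0\subset\operatorname{int}\mathbb{X}$, such that the following holds for the disturbance-free trajectories in $\mathbb{X}_0$.

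(a) For every estimator of type (M1), the worst-case state error at every time $t\geq k+4$ is at least a positive constant that depends only on $k$.

(b) No estimator of type (M2) satisfies $\|x_t-\check x_t\|\leq\kappa\lambda^t$ along all these trajectories, for any $\kappa>0$ and $\lambda\in(0,1)$.
\end{thm}

\begin{pf}
Choose smooth functions $\chi_1,\chi_2:\mathbb{R}\to[0,1]$ such that $\chi_1=1$ on $[\frac12,1]$, $\chi_1=0$ outside $(\frac38,\frac32)$, $\chi_2=0$ on $(-\infty,1]$, and $\chi_2=1$ on $[2,\infty)$. For $\tau>0$, let $\alpha(\tau)=e^{-1/\tau}$ and
\[
A_1(\tau,\theta_1)=\alpha(\tau)\chi_1(\theta_1/\tau),\quad A_2(\tau,\theta_1)=\tau\alpha(\tau)\chi_2(\theta_1/\tau).
\]
Extended by zero to $\tau\leq0$, both functions are $C^\infty$. The system has the state $(\tau,s)$ and is given by
\begin{align*}
\tau^+&=u_1+(1-u_1)\tau/2+w_1,\\
s^+&=u_3A_2(\tau,\theta_1)\theta_2+w_2,\\
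y&=\big(A_1(\tau,\theta_1)(\theta_2-u_2),\ u_3\theta_1\big)+v.
\end{align*}
We take $u\in\{0,1\}\times[-1,1]\times\{0,1\}$, $y\in[-2,2]^2$, $\Theta=[0,1]\times[-1,1]$, $\mathbb{X}=[-1,2]\times[-2,2]$, and $\mathbb{X}_0=[0,1]\times[-1,1]$. The state $\tau$ is a clock that is reset by $u_1$.

\textbf{Part I.} We show that FIE with~\eqref{eq:p} and $\mu_t=\rho^{-t}$, $\rho=3/4$, satisfies~\eqref{eq:RGES}. Consider two trajectories with the same data and with costs $V_{t+1}\leq V$, and denote their differences by $\Delta$. The initial states and the parameters differ by at most $2V$. It suffices to show that $\|\Delta x_{t+1}\|=O(\rho^tV)$ with a uniform constant, because the true trajectory and the FIE solution both have cost at most $D_{t+1}$.

Let $\tau^\circ$ be the disturbance-free clock with the same inputs and the initial value of the first trajectory. Both clocks are within $O(\rho^jV)$ of $\tau_j^\circ$ for $j\leq t+1$. If $u_3=0$ at time $t$, then $|\Delta s_{t+1}|\leq2\rho^tV$. Otherwise, the second output gives $|\Delta\theta_1|\leq2\rho^tV$. Lipschitz continuity and the first output then yield
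\begin{align}
|\Delta s_{t+1}|&\leq A_2(\tau^\circ_t,\theta_1)|\Delta\theta_2|+O(\rho^tV),\label{eq:s1}\\
A_1(\tau^\circ_j,\theta_1)|\Delta\theta_2|&=O(\rho^jV),\qquad j\leq t.\label{eq:s2}
\end{align}
If there was no reset before time $t$, then $A_2(\tau_t^\circ,\theta_1)\leq2^{1-t}$, and~\eqref{eq:s1} suffices. Otherwise, the clock has passed through $1,\frac12,\dots,\tau_t^\circ$ since the last reset. If $A_2(\tau^\circ_t,\theta_1)\neq0$, then $\tau^\circ_t<\theta_1\leq1$, so one of these values satisfies $\tau_j^\circ\in[\theta_1,2\theta_1]$. For this $j$,
\[
A_2(\tau_t^\circ,\theta_1)\leq2^{j-t}\alpha(\tau_j^\circ)=2^{j-t}A_1(\tau_j^\circ,\theta_1),
\]
and~\eqref{eq:s1} and~\eqref{eq:s2} give the required bound.

\textbf{Part II.} Let $x_0=0$ and $d=0$, and fix $T,M\geq1$ and $\omega=(\omega_0,\dots,\omega_{M-1})\in[-1,1]^M$. Apply $u_1=1$ at time $T-1$, $u_2=\omega_j$ at time $T+j$ for $0\leq j<M$, and $u_3=1$ at time $T+M+1$. All other inputs are zero. For $0\leq i<M$, consider the parameter $\theta=(\frac34 2^{-i},\omega_i)$.

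Since $\tau_{T+j}=2^{-j}$, the factor $A_1$ is nonzero only at time $T+i$, when $\theta_2-u_2=0$. Thus the output vanishes up to time $T+M$, and $m_{T+M}$ is a function of $\omega$ that does not depend on $i$. The next two data points depend only on $i$. On the other hand,
\[
s_{T+M+2}=\gamma_M\omega_i,\qquad\gamma_M=2^{-M-1}\alpha(2^{-M-1}).
\]
Consequently, if $\omega$ and $\omega'$ lead to the same memory $m_{T+M}$, the worst-case error at time $T+M+2$ is at least $\gamma_M\|\omega-\omega'\|/2$.

For~(a), let $M=k+1$. By the Borsuk--Ulam theorem, a continuous map from the boundary of $[-1,1]^{k+1}$ to $\mathbb{R}^k$ takes the same value at some pair $\omega,-\omega$. The error at time $T+k+3$ is therefore at least $\gamma_{k+1}$, and $T\geq1$ is arbitrary.

For~(b), choose $M$ with $M\ln(1/\lambda)>\beta$. For large $T$, a grid in $[-1,1]^M$ with spacing $3\kappa\lambda^T/\gamma_M$ has more than $e^{\beta(T+M+1)}$ points. Two of them lead to the same memory, which forces an error larger than $\kappa\lambda^{T+M+2}$.
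\end{pf}

\begin{rem}[Size of the bias]
With $\alpha(\tau)=\tau^{l+1}$, $l\geq1$, the same construction gives a $C^l$ system and the lower bound $2^{-(k+2)(l+2)}$ in~(a). For finitely differentiable models, a bias that is exponentially small in the memory size, as in \citep{Muntwiler2023a}, is thus the best that estimators of type (M1) can guarantee in general.
\end{rem}

\section{Example}\label{sec:example}

We show that the usual prior weightings can fail under the hypothesis of Theorem~\ref{thm:main}, for every horizon. Consider
\begin{align*}
x_1^+&=x_1/2+u_1+w_1,\qquad x_2^+=x_2/2+u_2+w_2,\\
x_3^+&=(u_2x_1-u_1x_2)\theta+w_3,\qquad y=u_1\theta^2-u_2\theta+v,
\end{align*}
with $\Theta=[0,4]$ and $u\in[0,1]\times[0,4]$. For $d=0$, the quantity $\sigma=x_1\theta^2-x_2\theta$ satisfies
\[
\sigma^+=\sigma/2+y,\qquad x_3^+=u_1\sigma-x_1y.
\]
On compact sets, disturbances perturb these identities by $O(\|d\|)$. Running the recursions for $x_1,x_2,\sigma,x_3$ from the prior therefore gives an estimator satisfying~\eqref{eq:RGES} for every $\rho\in(\frac12,1)$. Hence Theorems~\ref{thm:main} and~\ref{thm:explicit} apply, the latter with $b(\theta)=(1,\theta,\theta^2)$.

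Now consider MHE with a horizon $N\geq1$, with $\vartheta\in\Theta$ as the only constraint, and with the following cost. The initial state of the window and the parameter are penalized by a positive definite quadratic form centered at their priors. The process disturbances and the output residuals are penalized by separate positive definite quadratic terms. All weights may vary in time, and the parameter prior is either $\bar\theta_0$ or an earlier estimate. This includes the three prior updates used in \citep{Schiller2023a,Schiller2023b,Muntwiler2023a}.

Let $x_0=0$, $\theta=0$, $d=0$, and $\bar\theta_0=3$. Apply the pulse $u=(1,\omega_k)$ at time $k(N+1)$, where $\omega_k$ alternates between $3$ and $4$, and let $u=0$ otherwise. Then $y=0$ and $x_3=0$ at all times, and each window contains at most one pulse. Since the output does not depend on the state, the optimal process disturbances vanish. Eliminating the state leaves the cost
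\[
\gamma(\vartheta-\bar\theta)^2+\gamma'\vartheta^2(\vartheta-\omega)^2,\qquad\gamma>0,\ \gamma'\geq0,\ \omega\in\{3,4\},
\]
where $\bar\theta$ is the current prior. If $\bar\theta\in[3,4]$, comparison with $\vartheta=\omega$ shows that every minimizer is at least $2$. The cost is strictly decreasing on $[2,3]$, so every minimizer lies in $[3,4]$. By induction, $\hat\theta_t\in[3,4]$ for all $t$.

At a pulse time $t=k(N+1)$ with $k\geq1$, we have
\[
|\omega_kx_1-x_2|=\Big|\sum_{i<k}2^{1-(k-i)(N+1)}(\omega_k-\omega_i)\Big|\geq2^{-N},
\]
because all nonzero summands have the same sign. Let $E=\|e_{x,t+1}\|$. In the window solved at time $t+1$, the estimates of $x_1$ and $x_2$ at time $t$ have errors at most $2E$. The third state equation thus gives $E\geq3(2^{-N}-10E)$, and hence $E\geq2^{-N}/11$. The state error does not converge, although there is no noise.

\section{Conclusion}

For systems with additive disturbances on compact sets and an analytic parameterization, robust exponential state estimation with bounded memory requires no excitation condition. It is possible, in the interior of the state set, as soon as it is possible with unbounded memory. For $C^\infty$ parameterizations, this implication fails under two natural notions of memory. The general scheme establishes existence, whereas the scheme for separable models is explicit. Quantitative bounds on the number of retained windows remain open, as does the case in which the hypothesis is available only for disturbances that enter through restricted channels.

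\appendix

\section{Proof of Proposition~\ref{prop:select}}\label{app:select}

We need two lemmas. The first one is proved in Appendix~\ref{app:gen}.

\begin{lem}[Uniform generation]\label{lem:gen}
Let $F$ be analytic on a neighborhood of the compact set $\mathbb{A}\times\Theta$. There are $K\in\mathbb{I}_{\geq1}$, $L\geq1$, and finitely many open balls covering $\Theta$ such that the following holds on each ball. For every finite list $\varphi_1,\dots,\varphi_m$ of real multiples of components of the functions $F(a,\cdot)$, $a\in\mathbb{A}$, there is an index set $\mathcal J$ with at most $K$ elements such that
\[
\varphi_i=\sum_{j\in\mathcal J}q_{ij}\varphi_j,\qquad i\in\mathbb{I}_{[1,m]},
\]
where each function $q_{ij}$ is bounded by $L$ and $L$-Lipschitz.
\end{lem}

\begin{lem}[Online selection]\label{lem:stack}
Let $M\geq1$ and $H\geq1$. Consider a family of nonnegative functions on a common set. Suppose that among any $M+1$ positive multiples of its members, one is everywhere at most $H$ times the maximum of the others. Then, from any stream of such multiples, one can maintain an ordered list of at most $M$ elements such that every element seen so far is at most $H^{M(M+1)}$ times the maximum of the list.
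\end{lem}

\begin{pf}
Let $\Lambda=H^{M+1}$. To a list $\sigma_1,\sigma_2,\dots$ we associate the function $E=\max_i\Lambda^{-i}\sigma_i$. Each new element is appended to the list. If the list then has $M+1$ elements, the hypothesis applied to $(H/\Lambda)^i\sigma_i$ provides an index $i$ with
\[
\Lambda^{-i}\sigma_i\leq\max_{j\neq i}H^{1+j-i}\Lambda^{-j}\sigma_j .
\]
We delete $\sigma_i$. The factor $H^{1+j-i}$ is at most $1$ for $j<i$ and at most $\Lambda$ for $j>i$. The elements with $j>i$ move forward by one position, so their weights grow by the factor $\Lambda$. Hence $E$ never decreases. Each element is at most $\Lambda^{M+1}E$ when it is appended, and thus at all later times. Since $E\leq\Lambda^{-1}\max_i\sigma_i$, the claim follows.
\end{pf}

\begin{pf}[of Proposition~\ref{prop:select}]
Window $0$ is always retained, so consider $k\geq1$. We index each window by $\mathbb{I}_{[0,2N]}$ and normalize its weights to $m_j=\mu_{kN+j}/\mu_{kN}\in[1,\lambda^{-2N}]$. The normalized record $\omega_k$, consisting of the data, the $m_j$, and the estimates $\hat x_j\in\mathbb{X}_0$, lies in a fixed compact set $\Omega$. Let $\zeta_j=m_j(\xi_j-\hat x_j)$, and let $R(\omega,\vartheta,\zeta)$ be the vector of all $m_jr_j(\xi,\vartheta)$. Then $g_k=\mu_{kN}G(\omega_k,\cdot)$ with
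\[
G(\omega,\vartheta)=\min_{\xi\in\mathbb{X}^{2N+1}}\max\{\|R(\omega,\vartheta,\zeta)\|,\eta\|\zeta\|\}.
\]
Put $\Phi(\omega,\vartheta)=R(\omega,\vartheta,0)$. The function $G$ is continuous, satisfies $G\leq\|\Phi\|$, and vanishes exactly where $\Phi$ does.

\textbf{Part I.} We claim that each $(\omega^\circ,\vartheta^\circ)\in\Omega\times\Theta$ has a neighborhood on which
\begin{equation}\label{eq:norm}
\tfrac12\|\Phi\|_*\leq G\leq2\|\Phi\|_*
\end{equation}
for some norm $\|\cdot\|_*\leq\|\cdot\|$. If $\Phi(\omega^\circ,\vartheta^\circ)\neq0$, a multiple of $\|\cdot\|$ works by continuity. Otherwise, let $B=\partial_\zeta R(\omega^\circ,\vartheta^\circ,0)$ and define the norm
\[
\|\varphi\|_*=\min_\zeta\max\{\|\varphi+B\zeta\|,\eta\|\zeta\|\},
\]
where $\zeta$ is unconstrained. Recall that $\mathbb{X}_0\subset\operatorname{int}\mathbb{X}$ and that $\partial_\zeta R$ is continuous. Hence there are $\epsilon>0$ and a neighborhood on which $\|\zeta\|\leq\epsilon$ implies both $\xi\in\mathbb{X}^{2N+1}$ and
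\[
\|R(\omega,\vartheta,\zeta)-\Phi(\omega,\vartheta)-B\zeta\|\leq\eta\|\zeta\|.
\]
We shrink the neighborhood so that $\|\Phi\|\leq\eta\epsilon$. Comparison with $\zeta=0$ shows that the minimizers defining $G$ and $\|\Phi\|_*$ satisfy $\|\zeta\|\leq\epsilon$. On this ball, each of the two objectives is at most twice the other, which proves~\eqref{eq:norm}.

By compactness, $\Omega\times\Theta$ is covered by finitely many cells $\Omega'\times\Theta'$, each with a norm satisfying~\eqref{eq:norm} and with $\Theta'$ contained in one ball of Lemma~\ref{lem:gen}. For each cell, choose $\beta>0$ with $\beta\|\cdot\|\leq\|\cdot\|_*$. After subdividing the cell, we may assume that $\Theta'$ has diameter at most $\beta$. Also choose a finite set $\mathcal N$ of vectors with
\[
\tfrac12\|\varphi\|_*\leq\max_{\nu\in\mathcal N}|\nu^\top\varphi|\leq\|\varphi\|_*\quad\text{for all }\varphi.
\]
Since $\|\cdot\|_*\leq\|\cdot\|$, each $\nu$ has $1$-norm at most one. The functions
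\[
\sigma_\nu(\omega,\vartheta)=\max\{|\nu^\top\Phi(\omega,\vartheta)|,\ \beta\|\Phi(\omega,\vartheta)\|\}
\]
satisfy, on the cell,
\begin{equation}\label{eq:score}
\sigma_\nu\leq2G,\qquad G\leq4\max_{\nu\in\mathcal N}\sigma_\nu .
\end{equation}

\textbf{Part II.} Fix a cell and $\nu\in\mathcal N$. We show that the functions $\sigma_\nu(\omega,\cdot)$, $\omega\in\Omega'$, satisfy the hypothesis of Lemma~\ref{lem:stack} on $\Theta'$ with
\[
M=2K,\qquad H=K+(K+1)KL.
\]
These constants do not depend on $N$.

Take $2K+1$ multiples $\sigma_i=c_i\sigma_\nu(\omega_i,\cdot)$ with $c_i>0$, and let $\Phi_i=c_i\Phi(\omega_i,\cdot)$. Every component of every $\Phi_i$ is a multiple of a component of some $F(a,\cdot)$. By Lemma~\ref{lem:gen}, there is a vector $b(\vartheta)$ formed by at most $K$ of these components such that $\Phi_i=Q_ib$ for all $i$. The entries of the matrices $Q_i$ are bounded by $L$ and $L$-Lipschitz.

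The components of $b$ come from a set $\mathcal I$ of at most $K$ indices $i$, and $\beta\|b\|\leq\max_{j\in\mathcal I}\sigma_j$. Choose $K+1$ indices outside $\mathcal I$ and a point $\vartheta'\in\Theta'$. For each chosen index, the constant row vector $\pi_i=\nu^\top Q_i(\vartheta')$ satisfies
\[
|\nu^\top\Phi_i-\pi_ib|\leq KL\beta\|b\|\quad\text{on }\Theta'.
\]
These $K+1$ rows have at most $K$ entries and are therefore linearly dependent. Dividing a dependence by its largest coefficient, we obtain a chosen index $i$ with $\pi_i=\sum_j\gamma_j\pi_j$ and $|\gamma_j|\leq1$, where $j$ runs over the other chosen indices. Since $i\notin\mathcal I$,
\[
|\nu^\top\Phi_i|\leq\sum_j|\nu^\top\Phi_j|+(K+1)KL\beta\|b\|\leq H\max_{j\neq i}\sigma_j .
\]
Moreover, $\beta\|\Phi_i\|\leq KL\beta\|b\|\leq H\max_{j\neq i}\sigma_j$. Hence $\sigma_i\leq H\max_{j\neq i}\sigma_j$ on $\Theta'$, as required.

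\textbf{Part III.} We keep one list for each cell and each $\nu$. If $\omega_k\in\Omega'$, we pass the function $\mu_{kN}\sigma_\nu(\omega_k,\cdot)$ to this list and update it as in Lemma~\ref{lem:stack}. Let $\mathcal S_k$ consist of $0$ and all windows present in some list. Its size is bounded in terms of the number of lists.

Given $i\in\mathbb{I}_{[1,k]}$ and $\vartheta\in\Theta$, choose a cell containing $(\omega_i,\vartheta)$. Then~\eqref{eq:score} and Lemma~\ref{lem:stack} give
\[
g_i(\vartheta)\leq8H^{M(M+1)}\max_{j\in\mathcal S_k}g_j(\vartheta).
\]
This proves~\eqref{eq:select} with $C_0=8H^{M(M+1)}$.
\end{pf}

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

We use the following standard facts on real convergent power series, see, e.g., \citep{Ruiz1993}. They form a Noetherian local ring. By Krull's theorem, every ideal $I$ of this ring equals $\bigcap_j(I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. By the Weierstrass preparation theorem, a series that does not vanish identically on the last coordinate axis is the product of a unit and a polynomial in the last variable, whose coefficients are convergent series in the other variables. The proof is a version with parameters of the classical proof of the Noetherian property.

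\begin{pf}
We first work with analytic germs at $0\in\mathbb{R}^o$. Call a set of scalar or vector-valued germs \emph{tame} if it is contained in a finite union of sets $\{P(a,\cdot):a\in\mathbb{B}\}$, where $\mathbb{B}$ is a compact subset of a Euclidean space and $P$ is analytic on a neighborhood of $\mathbb{B}\times\{0\}$. Tameness is preserved by taking components, sums, products, bounded scalar multiples, and invertible linear changes of variables.

We say that a set of germs has property (G) if there are an integer $K$ and a tame set $\mathcal Q$ of scalar germs with the following property. Every finite list of real multiples of its members has a sublist of at most $K$ elements, of which all list elements are linear combinations with coefficients in $\mathcal Q$. Property (G) passes to finite unions, by splitting the list, and to sets consisting of real multiples of members.

We prove by induction on $o$ that every tame set has property (G). For $o=0$ and scalar germs, we select an element of largest absolute value. Parts~I and~II complete the induction.

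\textbf{Part I.} For fixed $o$, the scalar case implies the vector case. We use induction on the number of components. Let $\varphi_i=c_iP_i$, with $P_i$ in a given tame set. The scalar case, applied to the first components, provides $\mathcal J$ and $q_{ij}\in\mathcal Q$ such that
\[
\varphi_i'=\varphi_i-\sum_{j\in\mathcal J}q_{ij}\varphi_j
\]
has vanishing first component. Factoring out the largest of the numbers $|c_i|$ and $|c_j|$, $j\in\mathcal J$, shows that $\varphi_i'$ is a real multiple of a member of a tame set that does not depend on the list. By induction, $\varphi_i'=\sum_{l\in\mathcal J'}q'_{il}\varphi'_l$, where $\mathcal J'$ has bounded size and the $q'_{il}$ lie in a fixed tame set. Substitution expresses $\varphi_i$ through the elements indexed by $\mathcal J\cup\mathcal J'$. The coefficients are sums of boundedly many products of members of fixed tame sets, which proves (G).

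\textbf{Part II.} The vector case for $o-1$ implies the scalar case for $o$. By compactness, it suffices to treat the germs $P(a,\cdot)$ for $a$ near a given point $a^\circ$. Write $P=\sum_\alpha c_\alpha(a)\vartheta^\alpha$, and let $I$ be the ideal generated by all $c_\alpha$ in the ring of germs at $a^\circ$. If $I=0$, there is nothing to prove. Otherwise, let $\gamma_1,\dots,\gamma_k$ be a minimal set of generators of $I$.

In the ring of germs at $(a^\circ,0)$, the germ $P$ belongs to the ideal generated by $I$ modulo every power of the maximal ideal. Krull's theorem therefore gives
\[
P(a,\vartheta)=\sum_{l=1}^k\gamma_l(a)P_l(a,\vartheta)
\]
with analytic $P_l=\sum_\alpha P_{l,\alpha}(a)\vartheta^\alpha$. The germs $P_l(a^\circ,\cdot)$ are linearly independent. Indeed, let $\mathfrak n$ be the maximal ideal at $a^\circ$. By Nakayama's lemma, the $\gamma_l$ form a basis of $I/\mathfrak nI$. This space is spanned by the classes of $c_\alpha=\sum_l\gamma_lP_{l,\alpha}$, so the coordinate vectors $(P_{l,\alpha}(a^\circ))_l$ span $\mathbb{R}^k$.

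For $a$ near $a^\circ$, the germ $P(a,\cdot)$ is thus a real multiple of
\[
\tilde P(s,a,\cdot)=\sum_ls_lP_l(a,\cdot)
\]
for some unit vector $s$. Furthermore, $\tilde P(s^\circ,a^\circ,\cdot)\neq0$ for every unit vector $s^\circ$. After a linear change of $\vartheta$, Weierstrass preparation at $(s^\circ,a^\circ,0)$ gives $\tilde P=UW$. Here $U$ does not vanish, and $W$ is a polynomial in $\vartheta_o$ whose coefficients are analytic in $(s,a,\vartheta_1,\dots,\vartheta_{o-1})$. Since the unit sphere is compact, it suffices to prove (G) for $(s,a)$ in a small compact neighborhood of $(s^\circ,a^\circ)$.

On this neighborhood, the germs $U$ and $1/U$ form tame sets, and the coefficient vectors of $W$ form a tame set in $o-1$ variables. Given a list $\varphi_i=c_iU_iW_i$, the induction hypothesis yields $c_iW_i=\sum_{j\in\mathcal J}q_{ij}c_jW_j$, where $\mathcal J$ has bounded size and the $q_{ij}$ are tame and independent of $\vartheta_o$. Hence
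\[
\varphi_i=\sum_{j\in\mathcal J}\frac{U_iq_{ij}}{U_j}\,\varphi_j ,
\]
which proves (G).

\textbf{Part III.} At any point of $\Theta$, the germs of the components of $F(a,\cdot)$, $a\in\mathbb{A}$, form a tame set and hence have property (G). By compactness of the parameter sets, these germs and the members of $\mathcal Q$ are analytic, uniformly bounded, and uniformly Lipschitz on a common ball. By the identity theorem, the relations between the germs hold on the whole ball. Finitely many such balls cover $\Theta$, and taking the largest of their constants finishes the proof.
\end{pf}

\end{document}
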